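# THE DANIELS–SIMES BOUND ON LOGARITHMIC AVERAGE FOR β-MIXING RANDOM VARIABLES

Claude

*Autonomous unpublished manuscript*

The empirical distribution function of independent uniform random variables reaches the line $x/\alpha$, $x>0$, with probability exactly $\alpha$. We ask how large this probability can be for a stationary β-mixing sequence if nothing is assumed about the mixing rate or the clusters of extremes. On logarithmic average over the sample size, it is asymptotically at most $\alpha/(1-\alpha)$. The worst case of this average equals $\alpha+\frac23\alpha^2+o(\alpha^2)$ as $\alpha\downarrow0$, and finitely dependent sequences attain this expansion at all large sample sizes. At every level, Simes' inequality fails persistently for some finitely dependent stationary sequence. The upper bound becomes false without the averaging, or with ergodicity in place of mixing. The results are applied to tail empirical quantile functions and false discovery rates.

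*AMS subject classifications.* Primary 60G10, 62G30; secondary 60G70, 62J15.

*Key words and phrases.* Ballot theorem, β-mixing, clusters of extremes, Daniels' theorem, linear bounds, logarithmic average, Simes' test, tail empirical process.

## 1. Introduction

Whoever scans a long record for unusual events needs to know how many extreme observations chance alone can produce. In extreme value statistics, such knowledge controls the influence of the largest observations on an estimator. In multiple testing, it decides whether a group of small $p$-values is a discovery. In both cases one needs a bound that holds at all thresholds simultaneously.

Let $U_i$, $i\in\mathbb N$, be random variables (r.v.'s) that are uniformly distributed on $(0,1)$, small values being the extreme ones. Denote the empirical distribution function (d.f.) of $U_1,\dots,U_n$ by $F_n$ and the order statistics by $U_{k:n}$, and put

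$$S_n:=\min_{1\le k\le n}\frac{nU_{k:n}}{k}=\Big(\sup_{x>0}\frac{F_n(x)}{x}\Big)^{-1}.$$

For independent r.v.'s, Daniels (1945) proved

$$P\{S_n\le\alpha\}=\alpha,\qquad 0<\alpha<1.\tag{1.1}$$

This identity also gives the level of Simes' (1986) test, and the error rate of the procedure of Benjamini and Hochberg (1995) when all hypotheses are true.

Under arbitrary dependence, the sharp upper bound is $\min(1,\alpha\sum_{k\le n}1/k)$ [Hommel (1983)], which is trivial for large $n$. The bound $\alpha$ remains valid under certain forms of positive dependence [Sarkar (1998), Benjamini and Yekutieli (2001)], and $\alpha+O(\alpha^2)$ holds under negative dependence [Chi, Ramdas and Wang (2022)].

For time series, however, one usually knows only that the dependence fades with the lag. The weak dependence theory of Storey, Taylor and Siegmund (2004) concerns thresholds that stay away from 0, so it does not cover (1.1). Clarke and Hall (2009) showed that light-tailed moving averages behave asymptotically like independent data, whereas clusters spoil this approximation for heavy tails. Nguyen and Fithian (2025) handle local dependence by modifying the testing procedure according to a known dependency graph.

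Our starting point is Lemma 3.1 of Drees (2000), which follows work of Puri and Tran (1980) on φ-mixing sequences. Let $\beta(l)$ be the supremum over $n$ of the total variation distance between the joint law of $(U_i)_{i\le n}$ and $(U_i)_{i>n+l}$ and the product of their laws. The sequence is β-mixing if $\beta(l)\to0$. Drees showed that the ratios $k/(nU_{k:n})$, $k\le k_n$, are uniformly bounded in probability for an intermediate sequence $k_n$. He assumed a condition on the mixing rate and a variance bound that limits the size of clusters, and his constants depend on that bound. What is left of (1.1) under stationarity and β-mixing alone?

At individual sample sizes, nothing is left: $S_n$ may tend to 0 along a subsequence even if $\beta(l)$ decreases extremely fast. But one sequence cannot behave badly at many sample sizes. On logarithmic average over $n$, the probability in (1.1) is asymptotically at most $\alpha/(1-\alpha)$ (Theorem 2.1). The worst case is strictly larger than $\alpha$ and equals

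$$\alpha+\tfrac23\alpha^2+o(\alpha^2)\qquad\text{as }\alpha\downarrow0$$

(Theorems 3.1 and 3.2). We do not determine its exact value for fixed $\alpha$.

The closest earlier result known to us is due to Rødland (2006). He showed that, for fixed $n$ and arbitrary dependence, Simes' inequality holds approximately on average over the *level*. Here the level is fixed and $n$ tends to infinity. In this regime no nontrivial bound holds for arbitrary dependence, not even for stationary ergodic sequences (Theorem 2.3).

Section 2 contains the general bound and an identity that explains it. The worst case is studied in Section 3, and Section 4 gives applications. The proofs are deferred to Section 5.

## 2. Linear bounds for uniform empirical distribution functions

Throughout, $0<\alpha<1$, and a *uniform sequence* is a strictly stationary sequence of r.v.'s that are uniformly distributed on $(0,1)$. For numbers or measures $c_n$, write

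$$\operatorname{Av}_{M,N}c_n:=\sum_{n=M}^N\frac{c_n}{n}\Big/\sum_{n=M}^N\frac1n .$$

**THEOREM 2.1.** *Every β-mixing uniform sequence satisfies*

$$\limsup_{N\to\infty}\operatorname{Av}_{1,N}P\{S_n\le\alpha\}\le\frac{\alpha}{1-\alpha}.\tag{2.1}$$

In particular, if $P\{S_n\le\alpha\}$ converges, then its limit is at most $\alpha/(1-\alpha)$. Simes' test with nominal level $\alpha/(1+\alpha)$ has level at most $\alpha$ in the averaged sense of (2.1).

The constant has a geometric meaning. Let

$$K_n:=\#\{x>0:F_n(x)=x/\alpha\},$$

so that $S_n\le\alpha$ if and only if $K_n\ge1$. For independent r.v.'s, $K_n$ is asymptotically geometric with mean $\alpha/(1-\alpha)$; see Dwass (1974) and Shorack and Wellner (1986), Chapter 9. Dependence changes this law, but on logarithmic average it leaves the mean unchanged under the following analogue of Drees' variance bound.

(V) There is a constant $C$ such that $\operatorname{Var}(nF_n(x))\le Cnx$ for all $n\in\mathbb N$ and $x\in(0,1]$.

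**THEOREM 2.2.** *Suppose that a β-mixing uniform sequence satisfies* (V), *and let $N/M_N\to\infty$. Then the laws $\operatorname{Av}_{M_N,N}\mathscr L(K_n)$ are tight, and each of their weak limit points has mean exactly $\alpha/(1-\alpha)$.*

Thus, under (V), inequality (2.1) also holds for these much shorter averages. Condition (V) is obvious for finitely dependent sequences, and Section 4 gives a further example.

The idea behind both theorems is to fix the threshold $x$ and let the sample size vary. By the ballot theorem, the proportion of observations below $x$ ever reaches $x/\alpha$ with probability about $\alpha$. After a visit to this value, it stays below forever with probability about $1-\alpha$. So there are about $\alpha/(1-\alpha)$ visits per threshold. A change of variables turns visits per threshold into intersections per sample size.

The next result shows that neither the averaging nor the mixing assumption can be omitted from Theorem 2.1.

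**THEOREM 2.3.** (i) *For every nonincreasing sequence $b_l>0$ there is a uniform sequence with $\beta(l)\le b_l$, $l\in\mathbb N$, such that $S_n\to0$ in probability along a subsequence.*

(ii) *There is a uniform sequence that is a factor of an i.i.d. sequence, and hence ergodic, such that $S_n\to0$ in probability.*

## 3. The worst case

Let $p^*(\alpha)$ be the supremum of the left-hand side of (2.1) over all β-mixing uniform sequences. Let $p_*(\alpha)$ be the supremum of $\liminf_nP\{S_n\le\alpha\}$ over all uniform sequences that are $m$-dependent for some $m$. By (1.1) and Theorem 2.1,

$$\alpha\le p_*(\alpha)\le p^*(\alpha)\le\alpha/(1-\alpha).$$

One might expect $p^*(\alpha)=\alpha$. This is false, as is shown by sequences in which, over long ranges of thresholds, the less extreme values form the larger clusters. Let $\Gamma_1<\Gamma_2<\cdots$ be the points of a Poisson process on $(0,\infty)$ with rate 1, and put

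$$q_c(\alpha):=P\Big\{\Gamma_1^{1/c}\sum_{j=1}^\infty\Gamma_j^{-1-1/c}>\frac c\alpha\Big\},\qquad c\ge1 .$$

**THEOREM 3.1.** *For all $k\in\mathbb N$ one has $p_*(\alpha)\ge1-(1-q_k(\alpha))^k$. In particular,*

$$p_*(\alpha)\ge1-e^{-\alpha/(1-\alpha)}>\alpha\qquad\forall\,\alpha\in(0,1).\tag{3.1}$$

For example, $0.0512<p_*(0.05)\le p^*(0.05)<0.0527$. The bounds (3.1) and (2.1) have the second order terms $\alpha^2/2$ and $\alpha^2$. Our main result identifies the correct one.

**THEOREM 3.2.** *As $\alpha\downarrow0$, both $p_*(\alpha)$ and $p^*(\alpha)$ equal $\alpha+\frac23\alpha^2+o(\alpha^2)$.*

**REMARK 1.** The proof also describes the extremal sequences. If the averaged probability is as large as $\alpha$, then most of the relevant clusters must consist of nearly equal values. Two such clusters at different thresholds tend to produce two intersections. The uniform marginal distribution keeps the thresholds spread out, and this forces a second intersection with averaged probability at least $\alpha^2/3+o(\alpha^2)$. That amount must be subtracted from $\alpha/(1-\alpha)$.

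## 4. Tail empirical quantile functions and false discoveries

Let $(X_i)_{i\in\mathbb N}$ be stationary with continuous marginal d.f. $F$, and put $U_i:=1-F(X_i)$. Then $S_n>\alpha$ if and only if

$$X_{n-k+1:n}<F^{-1}(1-\alpha k/n)\qquad\forall\,1\le k\le n.\tag{4.1}$$

This bounds the tail empirical quantile function $t\mapsto X_{n-[k_nt]:n}$ for all choices of $k_n$ at once.

**COROLLARY 4.1.** *If $(X_i)_{i\in\mathbb N}$ is β-mixing and $\alpha_n\downarrow0$, then the probability of* (4.1) *with $\alpha=\alpha_n$ tends to 1 along a set of sample sizes with logarithmic density 1.*

As an example for Theorem 2.2, consider the stationary solution of $X_i=A_iX_{i-1}+B_i$. Assume that the vectors $(A_i,B_i)$ are i.i.d. with an absolutely continuous law on $[0,\infty)^2$, and that $EA_1^\kappa=1$, $EA_1^\kappa\log^+A_1<\infty$ and $0<EB_1^\kappa<\infty$ for some $\kappa>0$. Then $F$ is continuous, $u^\kappa(1-F(u))$ has a finite positive limit as $u\to\infty$, and $\beta(l)$ decreases geometrically; see Drees (2000), Section 4.

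**COROLLARY 4.2.** *For such a solution, the sequence $U_i=1-F(X_i)$ satisfies* (V), *so that Theorem 2.2 applies.*

Finally, let $\mathrm{FDR}_n$ be the false discovery rate of the Benjamini–Hochberg procedure with nominal level $\alpha$ for $n$ hypotheses. Under arbitrary dependence, its bound grows like $\alpha\log n$. The linking argument of Su (2018), combined with Theorem 2.1, removes this growth on average.

**COROLLARY 4.3.** *Let $(U_i)_{i\in\mathbb N}$ be a β-mixing uniform sequence, and suppose that the $i$th $p$-value equals $U_i$ whenever the $i$th hypothesis is true. The set of false hypotheses may depend on $n$, and their $p$-values may depend arbitrarily on $n$ and on the whole sequence. Then, for $\alpha\le1/2$,*

$$\limsup_{N\to\infty}\operatorname{Av}_{1,N}\mathrm{FDR}_n\le\alpha\Big(2+\log\frac{1-\alpha}{\alpha}\Big).$$

## 5. Proofs

It is convenient to admit real sample sizes. For $s\ge0$ and $x>0$ let

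$$Z(s,x):=\#\{1\le i\le\lceil s\rceil:U_i\le x\}.$$

We write $\mathbb P$ and $\mathbb E$ when $s$ is random, independent of the sequence, and $\log s$ is uniform on $[\log M,\log N]$, where $1\le M<N$. If $N/M\to\infty$, then $\mathbb Ec_{\lceil s\rceil}-\operatorname{Av}_{M,N}c_n\to0$ for bounded $c_n$. The symbols $P$ and $E$ refer to fixed $s$. Distances between laws are total variation distances, and *logarithmic measure* means $dx/x$.

A β-mixing sequence is ergodic. The maximal ergodic inequality states that

$$P\{D_x\ge\lambda\}\le1/\lambda,\qquad\text{where }D_x:=\sup_{n\ge1}Z(n,x)/(nx).\tag{5.1}$$

To *censor at $v$* means to replace all observations larger than $v$ by $\infty$. Put $\eta(v):=\inf_{l\ge1}(\beta(l)+2lv)$, so that $v\le\eta(v)\to0$ as $v\downarrow0$. Apart from ergodicity, mixing enters only through the following fact.

(M) *The joint law of the censored sample $(U_i)_{i\le n}$ and the future $(U_i)_{i>n}$ is within $\eta(v)$ of the product of their laws.*

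Indeed, replacing the last $\min(l,n)$ censored observations by $\infty$ changes each of these two laws by at most $lv$. After this replacement, their distance is at most $\beta(l)$.

The first lemma is a form of the ballot theorem for stationary sequences [Takács (1967), Kallenberg (1999)]. The event

$$\mathcal E_\alpha(s,x):=\{\alpha(Z(t,x)-Z(s,x))<(t-s)x\ \ \forall\,t>s\}$$

depends only on the $U_i$ with $i>\lceil s\rceil$.

**LEMMA 5.1.** *For an ergodic uniform sequence, $|P(\mathcal E_\alpha(s,x))-(1-\alpha)|\le x$ for all $s\ge0$ and $x\in(0,1]$.*

PROOF. Let $n=\lceil s\rceil$ and $W_m=Z(n+m,x)-Z(n,x)$. The event means that $\alpha W_m\le(n-s+m-1)x$ for all $m\ge1$. Since $0\le n-s<1$,

$$\{W_1=0,\ \alpha(W_{m+1}-W_1)<mx\ \forall m\ge1\}\subset\mathcal E_\alpha(s,x)\subset\{\alpha W_m<mx\ \forall m\ge1\}.$$

Hence its probability lies in $[\pi-x,\pi]$, where $\pi:=P\{\alpha Z(m,x)<mx\ \forall m\ge1\}$. By (5.1), $\pi\ge1-\alpha$.

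Next let $d=\lfloor\alpha/x\rfloor$ and $Y_m=m-dZ(m,x)$. This walk is integer valued, its upward steps equal 1, and $Y_m/m\to1-dx>0$. So for each integer $k\ge0$ there is exactly one $m$ such that $Y_m=k<Y_{m'}$ for all $m'>m$. These times have density $1-dx$. The ergodic theorem therefore gives

$$\pi\le P\{Y_m>0\ \forall m\ge1\}=1-dx\le1-\alpha+x.\qquad\square$$

Call $k\in\mathbb N$ a *crossing* at time $s$ if $Z(s,\alpha k/s)=k$. Thus $K_n$ is the number of crossings at time $n$. Call a crossing *final* if $\mathcal E_\alpha(s,\alpha k/s)$ occurs. Moreover, let

$$T(x):=\sup\{s\ge0:\alpha Z(s,x)\ge sx\},$$

which is finite a.s. Since $\{T(x)=0\}=\mathcal E_\alpha(0,x)$, Lemma 5.1 yields

$$|P\{T(x)>0\}-\alpha|\le x.\tag{5.2}$$

The following exchange of time and threshold is in the spirit of Kendall's (1957) identity for Lévy processes.

**LEMMA 5.2.** *For an ergodic uniform sequence and a Borel set $H\subset(0,\infty)\times(0,1]$,*

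$$\int_0^\infty E\,\#\{\text{final crossings }k\text{ at time }s:(s,\alpha k/s)\in H\}\,\frac{ds}s=\int_0^1P\{(T(x),x)\in H\}\,\frac{dx}x.$$

PROOF. The function $Z(\cdot,x)$ is nondecreasing and left continuous. Hence $\alpha Z(T(x),x)=xT(x)$, and a positive $T(x)$ equals $\alpha k/x$ for exactly one $k\in\mathbb N$. Furthermore, $k$ is a final crossing at time $s$ if and only if $T(\alpha k/s)=s$. Substitute $x=\alpha k/s$ for each $k$, and sum over $k$. $\square$

**PROOF OF THEOREM 2.1.** Fix $0<v<1-\alpha$, and let $K'_s$ be the number of crossings $k$ at time $s$ with $\alpha k/s\le v$. These crossings are determined by the censored sample. Apply (M) and Lemma 5.1 to the smallest $\min(K'_s,2)$ of them. The expected number of final ones among these is at least

$$(1-\alpha-v)E\min(K'_s,2)-2\eta(v).$$

Now use Lemma 5.2 with $H=[M,N]\times(0,v]$. Because $0<T(x)\le N$ implies $x\ge\alpha/N$, (5.2) gives

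$$(1-\alpha-v)\,\mathbb E\min(K'_s,2)\le(\alpha+v)\frac{\log(N/\alpha)}{\log(N/M)}+2\eta(v).\tag{5.3}$$

If $S_{\lceil s\rceil}\le\alpha$, then $Z(s,\alpha k/s)\ge k$ for some $k\ge1$, and the largest such $k$ is a crossing. Thus $K'_s\ge1$, unless $\alpha Z(s,x)\ge sx$ for some $x>v$. The probability of this exception tends to 0 as $s\to\infty$, by the Glivenko–Cantelli theorem for ergodic sequences. In (5.3) take $M=1$, let $N\to\infty$, and then let $v\downarrow0$. $\square$

**PROOF OF THEOREM 2.2.** After discarding terms of negligible total weight, we may assume that $M=M_N\to\infty$.

Let $Y(y)$ denote either $Z(s,y/s)$ or $Z(y/x,x)$, where $x\le1$. This process is nondecreasing in $y$, with mean at most $y+1$ and variance at most $C(y+1)$. If $Y(y)\ge y/\alpha$ for some $y\ge\alpha L$, then $Y(y_i)\ge y_i/\sqrt\alpha$ at one of the points $y_i=L\alpha^{1-i/2}$, $i\ge0$. Let $K_s^L$ be the number of crossings $k\le L$ at time $s$. Chebyshev's inequality yields a constant $C'=C'(C,\alpha)$ such that

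$$P\{K_n\ne K_n^L\}\le C'/L,\qquad P\{xT(x)>\alpha L\}\le C'/L.\tag{5.4}$$

This proves tightness.

Fix $L$. By (M) with $v=\alpha L/s$ and Lemma 5.1, the expected number of final crossings $k\le L$ is $(1-\alpha)EK_s^L+o(1)$ as $s\to\infty$. Also $P\{K_s^L\ne K^L_{\lceil s\rceil}\}\le L^2/s$, since this event requires an observation between $\alpha k/\lceil s\rceil$ and $\alpha k/s$ for some $k\le L$.

Apply Lemma 5.2 with $H=\{(s,x):M\le s\le N,\ sx\le\alpha L\}$. The integrand on the right vanishes outside $[\alpha/N,\alpha L/M]$. On $[\alpha L/N,\alpha/M]$ it equals $P\{0<xT(x)\le\alpha L\}$, which lies between $\alpha-x-C'/L$ and $\alpha+x$. Hence all limit points of $(1-\alpha)\operatorname{Av}_{M,N}EK_n^L$ belong to $[\alpha-C'/L,\alpha]$.

Given a convergent subsequence of the laws in the theorem, pass to a further one along which the averaged joint law of $(K_n,K_n^1,K_n^2,\dots)$ converges. By (5.4), the limit satisfies $K^L\uparrow K$ a.s. Monotone convergence gives $EK=\alpha/(1-\alpha)$. $\square$

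All our examples are moving minima of a Poisson process. Given measurable functions $m,d:(0,\infty)\to\mathbb N$, take a Poisson process on $\mathbb Z\times(0,\infty)$ whose intensity is the product of counting measure and $dx/m(x)$. Say that a point $(j,x)$ *covers* the indices

$$j,\ j+d(x),\ \dots,\ j+(m(x)-1)d(x).$$

Let $\xi_i$ be the smallest $x$ among the points that cover $i$. Then $P\{\xi_i>x\}=e^{-x}$, so $U_i:=1-e^{-\xi_i}$ defines a uniform sequence. It is a factor of an i.i.d. sequence, and it is finitely dependent if $m$ and $d$ are bounded. If $(j,x)$ covers $i$, then $U_i\le x$.

**PROOF OF THEOREM 2.3.** (i) Take $d\equiv1$. The expected number of points that cover indices on both sides of a gap of length $l$ is at most $\operatorname{Leb}\{m>l\}$. Deleting these points makes the two sides independent, so $\beta(l)\le3\operatorname{Leb}\{m>l\}$.

For numbers $x_j\in(0,1)$, put

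$$I_j=(e^{-j^2}x_j,x_j],\qquad n_j=\lceil e^{j^2}/x_j\rceil,\qquad m_j=\lceil j(e^{j^2}+1)\rceil.$$

Choose the $x_j$ so small that the $I_j$ are disjoint, $n_j\ge2m_j$ and $3x_j\le2^{-j}b_{m_j}$. Let $m(x)=\lceil jn_jx\rceil$ on $I_j$ and $m(x)=1$ elsewhere. On $I_j$ we have $m(x)\le\min(m_j,2jn_jx)$. In particular, $\beta(l)\le3\sum_{j:m_j>l}x_j\le b_l$.

The number of points in $\{1,\dots,\lceil n_j/2\rceil\}\times I_j$ is Poisson with mean at least $j/4$. Each of them gives $Z(n_j,x)\ge jn_jx$. Thus $P\{S_{n_j}\le1/j\}\ge1-e^{-j/4}$.

(ii) For $x<1/e$ let $m(x)=\lceil x^{-2}\rceil$ and $d(x)=\lceil x^{-1}|\log x|^{-1/2}\rceil$. Put $m=d=1$ elsewhere. For large $n$, consider the points $(j,x)$ with

$$1/n\le x\le1/(2\sqrt n),\qquad j\le1,\qquad j+(m(x)-1)d(x)\ge n.$$

Here $m(x)\ge4n$ and $d(x)\le n$, and at least $m(x)d(x)/2$ values of $j$ are admissible. So the number of these points is Poisson with mean at least $\frac12\int_{1/n}^{1/(2\sqrt n)}d(x)\,dx\to\infty$. Each of them covers at least $\lfloor n/d(x)\rfloor\ge nx|\log x|^{1/2}/4$ of the indices $1,\dots,n$. This implies $S_n\le6(\log n)^{-1/2}$. $\square$

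**PROOF OF THEOREM 3.1.** Fix real numbers $c>k$ and $Y>1$, and let $w>2\log Y/(c-k)$. Take $d\equiv1$ and $m=\lceil m_0\rceil$, where

$$m_0(x):=e^w(xe^{-iw})^{c+1}\qquad\text{for }x\in I_i:=[e^{iw},e^{(i+1)w}),\ i\in\mathbb Z.$$

Since $m$ is bounded, the sequence is finitely dependent.

To a point $(j,x)$ with $1\le j\le n$, assign the value $y=nx/m_0(x)$. On each $I_i$ this is a multiple of $x^{-c}$, and it maps the measure $n\,dx/m_0(x)$ to $dy/c$. On the logarithmic scale, the images of the $I_i$ have length $cw$, and consecutive images are shifted by $w$. Hence, for every $n$, we can select $k$ intervals whose images contain $[1/Y,Y]$.

Because $m_0/m\ge1-e^{-w}$, the $y$-values in $[1/Y,Y]$ that come from these intervals are within $Ye^{-w}$ in law of $k$ independent Poisson processes with rate $1/c$. The expected number of the corresponding points is at most $Y$, and their positions are independent and uniform on $\{1,\dots,n\}$. So with probability tending to 1, they cover disjoint subsets of $\{1,\dots,n\}$.

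On this event, let $y_1<y_2<\cdots$ be the values from one selected interval, and let $x_1>x_2>\cdots$ be their preimages. Then

$$\frac1{S_n}\ge\frac{Z(n,x_1)}{nx_1}\ge\sum_j\frac{x_j}{x_1y_j}=y_1^{1/c}\sum_jy_j^{-1-1/c}.$$

Take the lower limit in $n$, and then let $w\to\infty$ and $Y\to\infty$. This gives $p_*(\alpha)\ge1-(1-q_c(\alpha))^k$. The function $c\mapsto q_c(\alpha)$ is lower semicontinuous by Fatou's lemma, so $c\downarrow k$ proves the first assertion.

For (3.1), condition on $\Gamma_1=t/k$ and write $\Gamma_{j+1}=t/k+\Gamma_j'$. For $k\ge t$,

$$\frac1k\Gamma_1^{1/k}\sum_j\Gamma_j^{-1-1/k}\ge\frac1t+\Big(\frac tk\Big)^{1/k}\frac1k\sum_j(1+\Gamma'_j)^{-1-1/k}.$$

Since $\Gamma'_j\sim j$, the right-hand side tends to $1/t+1$ a.s. as $k\to\infty$. This limit exceeds $1/\alpha$ if $t<\alpha/(1-\alpha)$. Fatou's lemma yields $\liminf_kkq_k(\alpha)\ge\alpha/(1-\alpha)$, and (3.1) follows. $\square$

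**PROOF OF THEOREM 3.2.** For the lower bound, take $k=1$ in Theorem 3.1 and keep two terms of the series:

$$\begin{aligned}p_*(\alpha)&\ge P\{1/\Gamma_1+\Gamma_1/\Gamma_2^2>1/\alpha\}\\&=1-e^{-\alpha}+\alpha^2\int_1^2\int_t^{t/\sqrt{t-1}}e^{-\alpha z}\,dz\,dt=\alpha+\Big(\frac76-\frac12\Big)\alpha^2+o(\alpha^2).\end{aligned}$$

We turn to the upper bound. For each $\alpha<1/2$, choose a β-mixing uniform sequence for which the left-hand side of (2.1) exceeds $p^*(\alpha)-\alpha^3$. Then choose $v$, $M$ and $N$, in this order, such that the four numbers

$$\eta(v),\qquad\frac1M,\qquad\sup_{s\ge M}P\{Z(s,x)\ge2sx\text{ for some }x\ge v\},\qquad\frac{\log(M/\alpha)}{\log(N/M)}$$

are at most $\alpha^3$, and $\mathbb P\{S_{\lceil s\rceil}\le\alpha\}\ge p^*(\alpha)-\alpha^3$. The symbols $o$ and $O$ refer to $\alpha\downarrow0$, with all parameters introduced below held fixed.

Define the *profile* of the censored sample by

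$$g(u):=\frac{\alpha Z(s,\min(e^u,v))}{se^u},\qquad u\in\mathbb R.$$

The function $e^ug(u)$ is a nondecreasing, right continuous step function, and $Eg(u)\le2\alpha$. Let $a:=\max g$ and, if $a>0$, let $\tau$ be the smallest maximizer. Put

$$J:=\#\{u:g(u)=1\},\qquad\Lambda_h:=\operatorname{Leb}\{u:g(u)\ge h\}.$$

For $u\ge\tau$ we have $g(u)\ge ae^{\tau-u}$, and so $\Lambda_h\ge\log^+(a/h)$.

Outside an event of probability at most $\alpha^3$, we have $J=K'_s$, and $S_{\lceil s\rceil}\le\alpha$ implies $J\ge1$. From (5.3) and $p^*(\alpha)\ge\alpha$ we obtain

$$p^*(\alpha)+\mathbb P\{J\ge2\}\le\alpha+\alpha^2+O(\alpha^3),\qquad\mathbb P\{a\ge1\}\ge\alpha-2\alpha^3.\tag{5.5}$$

It therefore suffices to prove

$$\liminf_{\alpha\downarrow0}\alpha^{-2}\,\mathbb P\{J\ge2\}\ge1/3.\tag{5.6}$$

Let $g_1,g_2,\dots$ be copies of $g$ that are conditionally i.i.d. given $s$. We use the following approximate self-similarity.

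(S) *For fixed $j$, the $\mathbb P$-laws of $g$ and $(g_1+\dots+g_j)/j$ are within $O(\alpha^3)$ of each other.*

Indeed, the laws of $s$ and $js$ are within $\log j/\log(N/M)$. The sample of size $\lceil js\rceil$ splits into $j$ consecutive blocks of length $\lceil s\rceil$ or $\lceil s\rceil-1$. By (M), the censored blocks are within $j\eta(v)$ of being independent. One missing observation changes the law of a block's profile by at most $v$.

*Step 1: An occupation bound.* We claim that, for fixed $h,L>0$,

$$\mathbb E\min(\Lambda_h,L)\le\alpha/h+o(\alpha).\tag{5.7}$$

The thresholds $x=e^u>v$ contribute $O(\alpha^3)$ by the choice of $M$. So do the thresholds $x<1/N$, because $P\{Z(s,x)\ge1\}\le2sx$.

Among the remaining $x$ with $\alpha Z(s,x)\ge hsx$, select the smallest ones, up to logarithmic measure $L$. This selection depends only on the censored sample. By (M) and Lemma 5.1, applied with $\sqrt\alpha$ in place of $\alpha$,

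$$(1-\sqrt\alpha-v)\,\mathbb E\min(\Lambda_h,L)\le\int_{1/N}^1\mathbb P\{s\in\mathcal S_x\}\frac{dx}x+O(\alpha^3).\tag{5.8}$$

Here $\mathcal S_x$ is the set of all $t\ge M$ for which $\alpha Z(t,x)\ge htx$ and $\mathcal E_{\sqrt\alpha}(t,x)$ occurs.

If $t<t'$ both belong to $\mathcal S_x$, then $ht'x\le\alpha Z(t',x)\le\alpha Z(t,x)+\sqrt\alpha\,t'x$. For $\alpha<h^2$ this gives

$$t'/t\le c_\alpha D_x,\qquad c_\alpha:=\frac{\alpha(1+\alpha^3)}{h-\sqrt\alpha}.$$

By (5.1), the expected logarithmic measure of $\mathcal S_x$ is at most $E\log^+(c_\alpha D_x)\le c_\alpha$. So the integral in (5.8) is at most $c_\alpha\log N/\log(N/M)$, which proves (5.7).

*Step 2: The tail of the maximum.* We claim that, uniformly for $h$ in bounded subsets of $(0,\infty)$,

$$\mathbb P\{a\ge h\}\ge\frac{\alpha}{h+2}-o(\alpha).\tag{5.9}$$

Let $j\ge2$, and suppose that $g_1+\dots+g_j\ge j$ at some point. Then either one summand is at least $j-1$ there, or two summands are at least $1/j$ there. We show that the second case has probability $o(\alpha)$.

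Consider the integers $k$ such that $g_1\ge1/j$ somewhere in $(k-1,k]$. For each of them, $g_1\ge h_0:=1/(je^2)$ on $[k,k+1]$. So their number is at most $\operatorname{Leb}\{g_1\ge h_0\}$. If also $g_2\ge1/j$ somewhere in $(k-1,k]$, then $g_2(k)\ge1/(je)$. Given $s$ and $g_1$, this has probability at most $2je\alpha$. Hence

$$\mathbb P\{\min(g_1,g_2)\ge1/j\text{ somewhere}\}\le(1/L+2je\alpha)\,\mathbb E\min(\Lambda_{h_0},L).$$

As $L$ is arbitrary, the left-hand side is $o(\alpha)$ by (5.7). Now (S) and (5.5) give $j\,\mathbb P\{a\ge j-1\}\ge\alpha-o(\alpha)$. Take $j=\lceil h\rceil+1$ to obtain (5.9).

*Step 3: Most high profiles have a single sharp peak.* Fix $\ell\ge4$. We choose $\varepsilon\in(0,\ell^{-2})$ sufficiently small, then $A\ge2\ell$ sufficiently large, and put $B:=e^\ell A$. The remaining estimates hold for all sufficiently small $\alpha$.

Call a profile *peaked* if $A\le a\le B$ and

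$$g(\tau-\varepsilon)\le\varepsilon a,\qquad g(u)\le ae^{\tau-u}+\varepsilon a\quad\forall\,u\ge\tau.\tag{5.10}$$

We claim that

$$\mathbb E(a;\ g\text{ peaked})\ge(\ell-3)\alpha.\tag{5.11}$$

If the first condition in (5.10) fails, then $g\ge\varepsilon a/2$ on $[\tau-\varepsilon,\tau)$; in this case put $y=0$. If the second fails at $u$, put $y=ae^{\tau-u}$. Then $y+\varepsilon a<a$, and $g\ge y+\varepsilon a/2$ on $[u,u+\varepsilon/2]$. In both cases, for $y<h\le y+\varepsilon a/2$, the interval just found is disjoint from $[\tau,\tau+\log(a/h)]$. Hence for these $h$,

$$h\le a\quad\text{and}\quad\Lambda_h\ge\log(a/h)+\varepsilon/2.\tag{5.12}$$

If $A\le a\le B$, then (5.12) holds for some positive multiple $h\le B$ of $\varepsilon A/2$.

On the other hand, (5.9) gives

$$\mathbb E\min(\log^+(a/h),L)=\int_h^{he^L}\mathbb P\{a\ge t\}\frac{dt}t\ge\alpha\Big(\frac{1-e^{-L}}h-\frac1{h^2}\Big)-o(\alpha).$$

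Subtract this from (5.7), and let $L\ge\log(B/h)+1$ be arbitrarily large. It follows that

$$\mathbb P\{a\le B\text{ and (5.12) holds}\}\le\frac{2\alpha}{\varepsilon h^2}+o(\alpha).$$

Summation over the finitely many multiples $h$ yields

$$\mathbb E(a;\ A\le a\le B,\ g\text{ not peaked})\le\frac{14e^\ell}{\varepsilon^3A}\,\alpha+o(\alpha).$$

Moreover, $\mathbb P\{a\ge B\}\le\mathbb E\min(\Lambda_{B/e},1)\le e\alpha/B+o(\alpha)$. Together with (5.9), this shows

$$\begin{aligned}\mathbb E(a;\ A\le a\le B)&\ge\int_A^B\mathbb P\{a\ge t\}\,dt-B\,\mathbb P\{a\ge B\}\\&\ge\alpha\Big(\log\frac{B+2}{A+2}-e\Big)-o(\alpha).\end{aligned}$$

Since $e<3$, (5.11) follows for large $A$.

For fixed $s$, define a measure on $\mathbb R\times[0,\ell]$ by

$$\mu_s(\cdot):=\alpha^{-1}E\big(a;\ g\text{ peaked},\ (\tau,\log(a/A))\in\cdot\,\big).$$

By (5.11), its total mass satisfies $\mathbb E|\mu_s|\ge\ell-3$.

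An observation $U_i\le v$ causes a jump of $g$ of size $\alpha/(sU_i)$ at $\log U_i$. So the expected sum of the jumps in an interval $I$ is at most $(1+\varepsilon)\alpha|I|$. For a peaked profile, the jumps in $(\tau-\varepsilon,\tau]$ add up to at least $(1-\varepsilon)a$. Therefore, for every interval $I$,

$$\mu_s(I\times[0,\ell])\le\frac{1+\varepsilon}{1-\varepsilon}(|I|+\varepsilon).\tag{5.13}$$

*Step 4: Two peaks produce two intersections.* Consider two peaked profiles with parameters $(\tau,a)$ and $(\tau',a')$, labelled so that $\tau'\le\tau$, and put $r=e^{\tau'-\tau}$. Their sum is at least $a'$ at $\tau'$ and at least $a+ra'$ at $\tau$. If $\tau-\tau'>\varepsilon$, then by (5.10) it is at most $ra'+4\varepsilon B$ at $\tau-\varepsilon$.

For an integer $j\in[A/\ell,B]$, call the pair *$j$-good* if $\tau-\tau'>\varepsilon$ and

$$ra'+5\varepsilon B<j\le z:=\min(a',a+ra').$$

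Suppose that $g_1,\dots,g_j$ contain a $j$-good pair, and that the other profiles add up to at most $\varepsilon B$ at $\tau-\varepsilon$. Then $(g_1+\dots+g_j)/j$ is at least 1 at $\tau'$ and at $\tau$, and less than 1 at a point in between. It has no downward jumps and tends to 0, so it takes the value 1 at least twice. Let $\mathcal D_j$ be the event that this average takes the value 1 at least twice.

To avoid counting a configuration more than once, mark each peaked profile independently with probability

$$\theta_s:=\min\big(1,\delta/P\{g\text{ peaked}\}\big),\qquad\delta:=1/(\ell B).$$

Given one pair, the probability that another of the $j$ profiles is marked is at most $1/\ell$. By Markov's inequality, the probability that the other profiles add up to more than $\varepsilon B$ at $\tau-\varepsilon$ is at most $2\alpha/\varepsilon\le1/\ell$. For different pairs, the events that exactly this pair is marked are disjoint. Hence

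$$P(\mathcal D_j)\ge(1-2/\ell)\binom j2\theta_s^2\,P\{(g_1,g_2)\text{ is }j\text{-good}\}.\tag{5.14}$$

Each of the two possible values of $z$ satisfies $z^2-(ra')^2\ge(1-r^2)\min(a,a')^2$. So for small $\varepsilon$ and large $A$, every peaked pair with $\tau-\tau'>\varepsilon$ satisfies

$$\begin{aligned}\sum_{j:\ j\text{-good}}\frac{j-1}2&\ge\frac14\big((z-2)^2-(ra'+5\varepsilon B)^2-(A/\ell)^2\big)^+\\&\ge\frac14\psi(\tau-\tau')\min(a,a')^2,\end{aligned}$$

where $\psi(t):=(1-e^{-2|t|}-2\ell^{-2})^+$. The final bound also holds if $\tau-\tau'\le\varepsilon$, since then $\psi$ vanishes. Note that $\min(a,a')^2=aa'e^{-|\log a-\log a'|}$. Dividing (5.14) by $j$ and summing, we obtain

$$\sum_{A/\ell\le j\le B}\frac{P(\mathcal D_j)}j\ge(1-2/\ell)\frac{\alpha^2}4\,\mathcal I(\theta_s\mu_s),\tag{5.15}$$

where

$$\mathcal I(\mu):=\iint\psi(\tau-\tau')e^{-|\phi-\phi'|}\,\mu(d\tau,d\phi)\,\mu(d\tau',d\phi').$$

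*Step 5: A lower bound for $\mathcal I$.* Let $\sigma$ be a measure on $\mathbb R$ with mass $y$ such that $\sigma(I)$ obeys the bound in (5.13). Its quantile function $q$ satisfies $q(t')-q(t)\ge(1-2\varepsilon)(t'-t)-\varepsilon$ for $0<t<t'<y$. If $\varepsilon$ is small enough, depending only on $\ell$, this implies

$$\iint\psi(\tau-\tau')\,\sigma(d\tau)\sigma(d\tau')\ge\Phi(y):=2\int_0^y(y-t)(1-e^{-2t}-3\ell^{-2})^+\,dt.\tag{5.16}$$

The function $\Phi$ is convex and nondecreasing, vanishes at 0 and grows quadratically.

Next, write

$$e^{-|\phi-\phi'|}=\int_0^\infty e^{-w}\int_{\mathbb R}1_{\{\phi,\phi'\in[b,b+w]\}}\,db\,dw.$$

For $\mu\le\mu_s$, apply (5.16) to the measures $\sigma=\mu(\cdot\times[b,b+w])$. Their masses vanish unless $-w\le b\le\ell$, and their integral over $b$ is $w|\mu|$. Jensen's inequality gives

$$\mathcal I(\mu)\ge\Psi(|\mu|),\qquad\Psi(y):=\int_0^\infty e^{-w}(\ell+w)\,\Phi\Big(\frac{wy}{\ell+w}\Big)\,dw.$$

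The function $\Psi$ is also convex and nondecreasing, with $\Psi(0)=0$ and $\Psi(y)/y\to\infty$ as $y\to\infty$.

For small $\alpha$ and all $s$, we have

$$\Psi(\theta_s|\mu_s|)\ge\Psi(\ell-3)+\Psi'(\ell-3)(|\mu_s|-\ell+3).\tag{5.17}$$

If $\theta_s=1$, this follows from convexity. If $\theta_s<1$, then $\theta_s|\mu_s|\ge\max(\delta|\mu_s|,\delta A/\alpha)$. By the superlinear growth of $\Psi$, the left-hand side of (5.17) is then at least $\Psi'(\ell-3)|\mu_s|$, which is at least the right-hand side.

Now average (5.15) over $s$, and use (5.17), the bound $\mathbb E|\mu_s|\ge\ell-3$ and (S). Since the weights $1/j$ in (5.15) add up to at most $\ell+\log\ell+1$,

$$\liminf_{\alpha\downarrow0}\frac{\mathbb P\{J\ge2\}}{\alpha^2}\ge\frac{(1-2/\ell)\,\Psi(\ell-3)}{4(\ell+\log\ell+1)}.$$

The left-hand side does not depend on $\ell$. By dominated convergence, as $\ell\to\infty$ the right-hand side tends to

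$$\frac12\int_0^\infty e^{-w}\int_0^w(w-t)(1-e^{-2t})\,dt\,dw=\frac12\int_0^\infty e^{-t}(1-e^{-2t})\,dt=\frac13 .$$

This proves (5.6). $\square$

**PROOF OF COROLLARY 4.1.** Theorem 2.1 implies $\operatorname{Av}_{1,N}P\{S_n\le\alpha_n\}\to0$. Hence each of the sets $\{n:P\{S_n\le\alpha_n\}>1/j\}$, $j\in\mathbb N$, has logarithmic density 0. The usual diagonal argument completes the proof. $\square$

**PROOF OF COROLLARY 4.2.** We use the decomposition from the proof of Lemma 4.1 in Drees (2000). Write $X_{j+1}=Y+\Pi X_1$, where $(Y,\Pi)$ is independent of $X_1$, $0\le Y\le X_{j+1}$, and $E\Pi^{\kappa/2}=\rho^j$ with $\rho=EA_1^{\kappa/2}<1$. With $x=1-F(u)$,

$$\begin{aligned}P\{X_1>u,X_{j+1}>u\}&\le x(1-F(u/2))+\rho^j(2/u)^{\kappa/2}E(X_1^{\kappa/2};X_1>u)\\&\le C(x^2+\rho^jx)\end{aligned}$$

for small $x$. After enlarging $C$, the final bound holds for all $x$. The covariance of the two indicators is also at most $\beta(j-1)$. It is therefore bounded by $x((C\beta(j-1))^{1/2}+C\rho^j)$, and summation over $j$ gives (V). $\square$

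**PROOF OF COROLLARY 4.3.** If $R\ge1$ hypotheses are rejected, then their $p$-values are at most $\alpha R/n$. So at most $Z(n,\alpha R/n)\le\alpha R/S_n$ of them are true. As in Su (2018), it follows that

$$\mathrm{FDR}_n\le E\min(1,\alpha/S_n)=\int_0^1P\{S_n\le\alpha/t\}\,dt.$$

By Fatou's lemma and Theorem 2.1, the upper limit of the averages is at most $2\alpha+\int_{2\alpha}^1\alpha(t-\alpha)^{-1}dt$, which is the asserted bound. $\square$
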